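\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ncum}[1]{\|#1\|_{\mathrm{cum}}}
\newcommand{\nrec}[1]{\|#1\|_{\mathrm{rec}}}

\title{Minimax estimation with functional outcomes under
non-ignorable drop-out and Poisson visit times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean of a bounded functional outcome when each of $n$ curves is measured at independent Poisson times of known rate $\nu\ge1$, until a recorded drop-out time whose hazard depends on the current, unobserved, value of the curve. The outcome is then not missing at random. No parametric, Gaussian or Markov model is placed on the curves. The hazard is an unknown element of a ball in a reproducing kernel Hilbert space, averaged over the measurement error if there is one. Let $\sigma\le1$ bound the standard deviation of that error, and let $\beta\ge0$ be the H\"older regularity of the hazard along a curve. If the space contains the smooth functions, the ball is large enough, and the mean has regularity at least $2\beta+1/2$, we prove that the minimax integrated squared error is of exact order
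\[
 n^{-1}+(n\nu)^{-\frac{4\beta+1}{4\beta+2}}+\sigma\,(n\nu)^{-1/2}.
\]
In this model, root-$n$ estimation is therefore possible if and only if $\nu\gtrsim n^{1/(4\beta+1)}+n\sigma^2$. The rate is attained by an augmented weighting estimator that uses earlier measurements as instruments and needs no condition on their strength. We also give conservative simultaneous confidence bands with finite-sample coverage, whose width is optimal up to a factor of order $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

We consider the estimation of a mean function from a follow-up study in which individuals may leave because of how their outcome develops. Liu, Ecker, Schelin and de Luna \cite{Liu} obtained Gaussian process limits and simultaneous confidence bands for a doubly robust estimator when whole curves are missing at random given baseline covariates. Testa et al.\ \cite{Testa} extended this theory to flexible nuisance models. Liu et al.\ name drop-out as a source of missingness, and single out the missing at random assumption as restrictive. For drop-out it is especially hard to defend: a patient withdraws on a day when she is unwell, and nobody measures her outcome on that day. We ask how accurately the mean can be estimated in this situation without a model for the curves.

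Drop-out that depends on the current value has a long history, in selection models \cite{DK} and in joint models for longitudinal and event data \cite{WT,TD}. These methods give the trajectories a parametric form. Aue, H\"ormann and Ofner \cite{AHO} recently obtained rates that are minimax up to logarithms for sparsely sampled Gauss--Markov processes under outcome-dependent drop-out. Zhang, Joffe and Small \cite{ZJS} explain why ignorability in continuous time is generally lost under discrete observation. Cao et al.\ \cite{Cao} avoid a trajectory model by kernel weighting of the visits close to an event. Their target is a finite-dimensional hazard coefficient, which they estimate more slowly than root-$n$. Shadow variable methods \cite{DH,LMT,Diaz} use auxiliary measurements as instruments, under completeness conditions or the solvability of an integral equation. Without drop-out, the optimal rates for a mean function and the transition from sparse to dense sampling are well understood \cite{CY,ZW}.

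Our contribution is the minimax rate under drop-out that depends on the current value, for bounded curves visited at Poisson times, with both the law of the curves and the hazard nonparametric. The assumptions are listed in Section \ref{sec:model}, and the upper and lower bounds match when the mean is sufficiently smooth (Theorem \ref{thm:minimax}). We are not aware of an earlier minimax result for this model. Three consequences stand out when the mean is smooth and the expected number of visits is fixed. First, the root mean squared error $n^{-1/4}$ is attainable with no regularity of the individual curves. Second, with exact measurements it improves to $n^{-(4\beta+1)/(8\beta+4)}$, the usual nonparametric rate for regularity $2\beta+1/2$. Third, any fixed level of measurement error brings it back to $n^{-1/4}$, however smooth the curves are.

The estimator combines several known devices. It is an augmented inverse probability weighted estimator in the tradition of \cite{RRZ}. Its weights are Poisson estimators of an exponential, as used in Monte Carlo methods for diffusions \cite{BPRF}. The augmentation balances a function class, as in \cite{HW}. It is built sequentially, as in \cite{DMST}, and analysed with the usual energy inequality of stochastic approximation \cite{NJLS}. The rate itself comes from a positivity identity for the instrumental equation (Lemma \ref{lem:moments}), from the way this equation is mixed with a local one, and from a matching construction with weak instruments (Lemma \ref{lem:pair}).

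Section \ref{sec:theory} contains the model, the estimator, the main results and the confidence bands. Section \ref{sec:examples} works out some examples, and Section \ref{sec:disc} discusses limitations. The longer proofs are in the Appendix.

\section{Theory and method}\label{sec:theory}

\subsection{Model and semi-parametric estimation}\label{sec:model}

We have $n\ge2$ independent and identically distributed individuals. Each carries a pair $\xi=(\x,\Y)$ of jointly measurable processes on $[0,1]$. The outcome satisfies $|\Y(t)|\le1$, and the covariates $\x(t)$ take values in an arbitrary measurable space. The target is $\mu(t)=\E\Y(t)$.

Potential visits $T_1<T_2<\cdots$ form a Poisson process on $[0,1]$ with known rate $\nu\ge1$, independent of $\xi$. A visit produces the record
\[
 S_j=(T_j,\x(T_j),Y_j),\qquad Y_j=\Y(T_j)+e_j .
\]
Given $\xi$ and the visit times, the errors are independent, and the law of $e_j$ may depend on $(\xi,T_j)$. This law is unknown. It is supported in $[-1,1]$ and has mean zero and variance at most $\sigma^2$, where $0\le\sigma\le1$. We write $S(t)$ for a generic record at time $t$, and
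\[
 \bar f(t)=\E\{f(S(t))\mid\xi\}
\]
for a bounded function $f$. If $\sigma=0$, then $\bar f(t)=f(t,\x(t),\Y(t))$.

Given $\xi$, the drop-out time $D$ is independent of the potential records, and
\begin{equation}\label{eq:hazard}
 \Pr(D>t\mid\xi)=e^{-\Lambda(t)},\qquad \Lambda(t)=\int_0^t\bar\lambda(u)\,du,
\end{equation}
for an unknown function $\lambda$ with $\bar\lambda\ge0$. We observe $D\wedge1$ and the records with $T_j<D$.

Let $\HH$ be a separable reproducing kernel Hilbert space of functions of a record, with norm $\|\cdot\|$ and a measurable kernel satisfying $k(z,z)\le1$. Thus $|f(z)|\le\|f\|$. For covariates in $[0,1]^d$, one example is the Sobolev space of any order above $1+d/2$ on $[0,1]^{1+d}\times[-2,2]$, with a rescaled norm. Fix $K\ge1$, $\beta\ge0$ and $\gamma>0$ with $\gamma\ge\beta$. The model $\PP$ consists of all laws as above such that:
\begin{itemize}
\item[(A1)] $\|\lambda\|\le K$, and $\lambda$ is $K$-Lipschitz in its last argument;
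\item[(A2)] if $\beta>0$, the conditional density $p(t)=\bar\lambda(t)e^{-\Lambda(t)}$ of $D$, viewed as a map from $[0,1]$ to $L^2(\Pr)$, has H\"older norm of order $\beta$ at most $K$;
\item[(A3)] $\mu$ has H\"older norm of order $\gamma$ at most $K$.
\end{itemize}
The H\"older norm of order $\beta$ is the largest of the suprema of the derivatives of orders $0,\dots,l$ and the $(\beta-l)$-H\"older constant of the $l$th derivative, where $l=\lceil\beta\rceil-1$. Section \ref{sec:examples} relates (A2) to the regularity of the curves. Define
\begin{equation}\label{eq:rate}
 r=\max\{\sigma,(n\nu)^{-\frac{\beta}{2\beta+1}}\},\qquad
 R_n=\frac1n+\frac{r}{\sqrt{n\nu}},\qquad
 \bar R_n=R_n+(n\nu)^{-\frac{2\gamma}{2\gamma+1}},
\end{equation}
and the tuning quantities
\[
 \varepsilon=\frac1{r\sqrt{n\nu}},\qquad \delta=\frac{\varepsilon^2}{2},\qquad
 \tau=1-\delta,\qquad \kappa=1+\frac1{\nu\varepsilon}=nR_n .
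\]
They satisfy
\begin{equation}\label{eq:tuning}
 \varepsilon^2\le(n\nu)^{-1/(2\beta+1)}\le1,\qquad \delta^\beta\le r,\qquad \varepsilon r^2\le\kappa/n .
\end{equation}

We first estimate $\theta_a=\int a\mu$ for a given $a\in L^2[0,1]$ that vanishes on $(\tau,1]$. Below, $\sum_j'$ runs over the visits with $T_j<D\wedge\tau$, and $\varphi_j=k(S_j,\cdot)$.

\paragraph{Weighting.}
For a working function $\ell\in\HH$, put
\[
 U(\ell)=\frac1\nu\sideset{}{'}\sum_j a(T_j)Y_j\prod_{l<j}\Big(1+\frac{\ell(S_l)}{\nu}\Big).
\]
When $\ell=\lambda$, the product is an unbiased substitute for the unobservable weight $e^{\Lambda(T_j)}$. The gradient of $U$ in $\HH$ is
\[
 \bc(\ell)=\frac1{\nu^2}\sideset{}{'}\sum_j a(T_j)Y_j\sum_{l<j}\varphi_l
 \prod_{l'<j,\;l'\ne l}\Big(1+\frac{\ell(S_{l'})}{\nu}\Big).
\]

\paragraph{Equations for the hazard.}
Let $\Phi(t)=\nu^{-1}\sum_{T_j<t}\varphi_j$, which is observed for $t\le D$, and let $\omega(t)=\int_{t\wedge\tau}^{\tau}(1+|a(u)|)\,du$. Define a random operator and a random vector by
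\[
 \bA f=\frac1\nu\sideset{}{'}\sum_j\omega(T_j)f(S_j)\Phi(T_j),\qquad
 \bb=\omega(D)\Phi(D).
\]
The equation $\E(\bb-\bA\lambda)=0$, proved below, uses all earlier records as instruments. We add to it a small multiple of a local equation, in the spirit of \cite{Cao}. If $\beta>0$, let $L$ be a fixed bounded function supported in $[0,1]$, with $\int L=1$ and $\int u^lL(u)\,du=0$ for integers $1\le l<\beta$. If $\beta=0$, let $L=0$. With $L_\delta(u)=\delta^{-1}L(u/\delta)$, put
\[
 \bB f=\bA f+\frac\varepsilon\nu\sideset{}{'}\sum_j f(S_j)\varphi_j,\qquad
 \bd=\bb+\frac\varepsilon\nu\sideset{}{'}\sum_j L_\delta(D-T_j)\varphi_j .
\]

\paragraph{The estimator.}
Let $\hat\bA$ and $\hat\bb$ be the averages of $\bA$ and $\bb$ over $\lfloor n/2\rfloor$ individuals. Let $\hat\lambda$ minimise $\|\hat\bA\ell-\hat\bb\|$ over $\|\ell\|\le K$, taking the minimiser of smallest norm. Number the other individuals $i=1,\dots,m$, where $m=\lceil n/2\rceil$, and compute
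\begin{equation}\label{eq:rec}
 g_1=0,\qquad g_{i+1}=g_i+\eta\{\bc_i(\hat\lambda)-\bB_i^*g_i\},\qquad \eta=\eta_0/\kappa .
\end{equation}
Here $\bB_i^*$ is the adjoint of $\bB_i$, and $\eta_0$ is a constant. The estimator is
\begin{equation}\label{eq:est}
 \hat\theta_a=\frac1m\sum_{i=1}^m\Big\{U_i(\hat\lambda)+\ip{g_i}{\bd_i-\bB_i\hat\lambda}\Big\}.
\end{equation}

To estimate $\mu(s)$, take $h=\frac12(n\nu)^{-1/(2\gamma+1)}$ and $u_s=\min(s,\tau-h)$. With $\pi_0,\pi_1,\dots$ the orthonormal Legendre polynomials of $[0,1]$, set
\[
 a_s(t)=\frac{1\{u_s\le t\le u_s+h\}}{h}\sum_{0\le l<\gamma}
 \pi_l\Big(\frac{t-u_s}h\Big)\pi_l\Big(\frac{s-u_s}h\Big),
 \qquad \hat\mu(s)=\hat\theta_{a_s}.
\]

\subsection{Main results}

Constants $c,C>0$ may change from line to line. They depend only on $K$, $\beta$, $\gamma$ and an upper bound for $\|a\|_1$. In particular, they do not depend on $n$, $\nu$, $\sigma$ or the law in $\PP$. For a fixed $g\in\HH$, write $G(t)=\int_0^t\bar g$ and
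\begin{gather*}
 \ncum g^2=\int_0^\tau(1+|a(t)|)\,\E G(t)^2\,dt,\qquad
 \nrec g^2=\int_0^\tau\E g(S(t))^2\,dt,\\
 Q(g)=\ncum g^2+\varepsilon\nrec g^2 .
\end{gather*}
The upper bound rests on two lemmas. The first shows that the instrumental equation always controls $\ncum{\cdot}$. The second shows that this is the only seminorm in which the weights need to be accurate.

\begin{lemma}\label{lem:moments}
Assume (A1) and (A2), and let $c_0=e^{-K}/2$. Then $\E(\bb-\bA\lambda)=0$, and for every $g\in\HH$,
\begin{align}
 \E\ip g{\bA g}&=\frac12\int_0^\tau(1+|a(t)|)\,\E G(t\wedge D)^2\,dt\ \ge\ c_0\ncum g^2,\label{eq:posA}\\
 \E\ip g{\bB g}&\ge c_0Q(g),\label{eq:posB}\\
 \{\E\ip g{\bd-\bB\lambda}\}^2&\le C\varepsilon r^2Q(g),\label{eq:bias}\\
 \E\|\bB^*g\|^2+\E\ip g\bd^2&\le C\kappa Q(g).\label{eq:var}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:weights}
Assume (A1), let $\|\ell\|\le K$, and put $v=1+\|a\|_2^2/\nu$. For every $g\in\HH$,
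\begin{gather*}
 \big|\E\{U(\ell)+\ip{\bc(\ell)}{\lambda-\ell}\}-\theta_a\big|\le C\ncum{\lambda-\ell}^2,\\
 |\E\ip{\bc(\ell)}g|\le C\ncum g,\qquad \E U(\ell)^2+\E\|\bc(\ell)\|^2\le Cv .
\end{gather*}
\end{lemma}

The lower bound uses two laws that the data cannot separate. It needs the following richness condition, which Sobolev spaces satisfy.
\begin{itemize}
\item[(B)] $\HH$ contains every infinitely differentiable function of $(t,y)\in[0,1]\times[-2,2]$, and $K$ exceeds a constant that depends only on $\HH$, $\beta$ and $\gamma$.
\end{itemize}
Fix a nonzero, infinitely differentiable $\psi:[0,1]\to[0,1/2]$ that vanishes on $[0,2/3]$.

\begin{lemma}\label{lem:pair}
Under (B), there are $P_0,P_1\in\PP$ with mean functions $0$ and $\Delta\psi$, where $\Delta\ge c\sqrt{R_n}$, such that the two laws of the observed sample are within total variation distance $1/4$. Under $P_0$, drop-out is independent of the curves. Under both laws the covariates are constant, the errors are independent with the same known distribution, and the curves lie in a fixed H\"older ball of order $\beta$ if $\beta>0$.
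\end{lemma}

\begin{theorem}\label{thm:upper}
There is a constant $\eta_0>0$ such that, under (A1) and (A2),
\begin{equation}\label{eq:upper}
 \E(\hat\theta_a-\theta_a)^2\le C\Big(R_n+\frac{\|a\|_2^2}{n\nu}\Big).
\end{equation}
If (A3) also holds, then $\sup_{0\le s\le1}\E\{\hat\mu(s)-\mu(s)\}^2\le C_*\bar R_n$, where $C_*$ depends only on $K$, $\beta$ and $\gamma$.
\end{theorem}

\begin{proof}
Appendix \ref{app:thm} derives \eqref{eq:upper} from Lemmas \ref{lem:moments} and \ref{lem:weights}. Since $\gamma\ge\beta$, we have $\delta\le h\le1/2\le\tau$. Hence $[u_s,u_s+h]\subset[0,\tau]$ and $0\le s-u_s\le2h$. It follows that $\|a_s\|_1\le C$ and $\|a_s\|_2^2\le C/h$. Moreover, $\int a_s\pi=\pi(s)$ for every polynomial $\pi$ of degree below $\gamma$, so Taylor's formula gives $|\theta_{a_s}-\mu(s)|\le Ch^\gamma$. The risk at $s$ is thus at most $C\{R_n+(n\nu h)^{-1}+h^{2\gamma}\}\le C_*\bar R_n$.
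\end{proof}

\begin{theorem}\label{thm:minimax}
Assume (B). For all $n\ge2$, $\nu\ge1$ and $0\le\sigma\le1$,
\[
 cR_n\le\inf_{\tilde\mu}\sup_{P\in\PP}\E_P\int_0^1\{\tilde\mu(t)-\mu(t)\}^2dt\le C_*\bar R_n,
\]
where the infimum is over all estimators. If $\gamma\ge2\beta+1/2$, the minimax risk is therefore of exact order
\[
 \frac1n+(n\nu)^{-\frac{4\beta+1}{4\beta+2}}+\frac{\sigma}{\sqrt{n\nu}},
\]
and it is $O(1/n)$ if and only if $n^{1/(4\beta+1)}+n\sigma^2=O(\nu)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}. Every function $\tilde\mu$ satisfies $\|\tilde\mu\|_2^2+\|\tilde\mu-\Delta\psi\|_2^2\ge\Delta^2\|\psi\|_2^2/2$. Integrate this inequality against the minimum of the two sample laws in Lemma \ref{lem:pair}, which has mass at least $3/4$. One of the two risks is then at least $3\Delta^2\|\psi\|_2^2/16\ge cR_n$. Finally, $\gamma\ge2\beta+1/2$ gives $2\gamma/(2\gamma+1)\ge(4\beta+1)/(4\beta+2)$, so that $\bar R_n\le2R_n$. The last two claims now follow from \eqref{eq:rate}.
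\end{proof}

The form of $R_n$ has an informal explanation. An error $f$ in the hazard biases the weighted mean by about $\ncum f$. By \eqref{eq:posA}, the \emph{square} of this quantity is controlled by a moment of pairs of visits. Sparse sampling adds noise of order $\nrec f/\sqrt{n\nu}$ to that moment. The local equation can reduce $\nrec f$ to about $r$, and this leaves the squared error $r/\sqrt{n\nu}$.

The term $r/\sqrt{n\nu}$ does not come from smoothing the mean. In Lemma \ref{lem:pair} the mean is known up to one scalar. For a fixed $a$ that vanishes near $1$ and has $\int a\psi\ne0$, that lemma and \eqref{eq:upper} show that $R_n$ is also the minimax rate for the single number $\theta_a$, under (B) and for any $\gamma$.

\subsection{Feasible estimation and simultaneous confidence bands}

The vectors $\hat\lambda$ and $g_i$ are finite linear combinations of the observed $\varphi_j$. Computing \eqref{eq:est} therefore takes one norm-constrained least squares fit and one pass through \eqref{eq:rec}, using only kernel evaluations.

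For a band, we evaluate $\hat\mu$ on a finite grid and use the median device of \cite{NY}. Fix $0<\alpha\le1/4$, and let
\[
 M_0=\lceil n^{1/\{2(\gamma\wedge1)\}}\rceil,\qquad J=\lceil8\log(M_0/\alpha)\rceil,\qquad n_0=\lfloor n/J\rfloor .
\]
Compute $\hat\mu$ separately on $J$ disjoint groups of $n_0$ individuals, tuned for sample size $n_0$. At the points $l/M_0$, $l=1,\dots,M_0$, let $\hat\mu_{\mathrm{med}}$ be a median of the $J$ estimates. Elsewhere, use its value at a nearest grid point. Put
\[
 \mathrm{SCB}(t)=\hat\mu_{\mathrm{med}}(t)\pm\Big\{2\sqrt{C_*\bar R_{n_0}}+Kn^{-1/2}\Big\}.
\]

\begin{theorem}\label{thm:band}
If $n\ge2J$, then for every law in $\PP$,
\begin{equation}\label{eq:cover}
 \Pr\{\mu(t)\in\mathrm{SCB}(t)\text{ for all }t\in[0,1]\}\ge1-\alpha,
\end{equation}
and the width of the band is at most $C\{\bar R_n\log(n/\alpha)\}^{1/2}$. Conversely, under (B), every band that satisfies \eqref{eq:cover} throughout $\PP$ has expected average width at least $c\sqrt{R_n}$ at some law under which drop-out is independent of the curves.
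\end{theorem}

\begin{proof}
At a given grid point, each group has error above $2(C_*\bar R_{n_0})^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $e^{-J/8}\le\alpha/M_0$. Between any $t$ and a nearest grid point, $\mu$ changes by at most $KM_0^{-(\gamma\wedge1)}\le Kn^{-1/2}$. A union bound gives \eqref{eq:cover}. Since $n\bar R_n$ is nondecreasing in $n$, we have $\bar R_{n_0}\le2J\bar R_n$, which bounds the width.

For the converse, take the laws of Lemma \ref{lem:pair}. Under $P_0$, the band contains both $0$ and $\Delta\psi$ with probability at least $1-2\alpha-1/4\ge1/4$. On that event its average width is at least $\Delta\int\psi$.
\end{proof}

\section{Examples: How many visits are needed?}\label{sec:examples}

Suppose that the covariates are Euclidean, and that the errors are identically distributed and independent of $\xi$ and the visit times. Then $\bar\lambda(t)$ is a fixed function of $(t,\x(t),\Y(t))$, namely $\lambda$ averaged over the error. For $\beta\le1$, condition (A2) holds for a suitable $K$ if $\lambda$ is Lipschitz and $(\x,\Y)$ is $\beta$-H\"older in mean square. A bounded Lipschitz transform of Brownian motion has $\beta=1/2$. For $\beta>1$, it suffices that $\lambda$ and the sample paths lie in H\"older balls of order $\beta$.

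When $\sigma>0$, model \eqref{eq:hazard} requires the hazard to be an average over the error, which is a real restriction. It holds for the hazard $\lambda_*(t,\x)e^{\vartheta\Y(t)}$ of the standard joint model, with $\lambda=\lambda_*e^{\vartheta y}/\E e^{\vartheta e_1}$. It also holds for hazards that are polynomial in $\Y(t)$, because averaging over the error is a bijection on the polynomials of degree at most a given number. In both cases $\lambda$ lies in a Sobolev space if the coefficients are smooth.

Table \ref{tab:rates} evaluates Theorem \ref{thm:minimax}. Without drop-out, about $n^{1/(2\gamma)}$ noisy measurements per curve suffice for the root-$n$ rate \cite{CY}. In the present model, a fixed level of measurement error raises this number to order $n$.

\begin{table}[ht]
\centering
\caption{Minimax rates under (B), for $\gamma\ge2\beta+1/2$.}\label{tab:rates}
\medskip
\begin{tabular}{llcc}
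\hline
Measurements & Regularity & Root risk, fixed $\nu$ & Order of $\nu$ for root-$n$\\
\hline
Exact & $\beta=0$ & $n^{-1/4}$ & $n$\\
Exact & $\beta=1/2$ & $n^{-3/8}$ & $n^{1/3}$\\
Exact & $\beta=1$ & $n^{-5/12}$ & $n^{1/5}$\\
Exact & $\beta=2$ & $n^{-9/20}$ & $n^{1/9}$\\
Fixed $\sigma>0$ & any $\beta$ & $n^{-1/4}$ & $n$\\
\hline
\end{tabular}
\end{table}

In some studies the time of drop-out is not recorded. For bounded linear summaries, the rate in the last row remains attainable, as we prove in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:noD}
Assume (A1), take the tuning for $\beta=0$, and let $a$ be bounded and vanish on $(\tau,1]$. There is an estimator of $\theta_a$ that uses only the attended visits of the $n$ individuals and has mean squared error at most $C\{n^{-1}+(n\nu)^{-1/2}\}$. Here $C$ depends only on $K$ and $\|a\|_\infty$.
\end{corollary}

\section{Discussion}\label{sec:disc}

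We have determined the cost of estimating a smooth mean function under drop-out that depends on the current value, when visits occur at Poisson times and the curves are not modelled. The cost is governed by the regularity of the hazard along individual curves and by the measurement error. By Theorem \ref{thm:band}, a band that is valid throughout the model must pay this cost even at some laws where drop-out is ignorable.

The missing at random assumption has been replaced by other assumptions. The hazard may depend only on variables that a visit would record, which excludes an unrecorded frailty. The visit times must be independent of the curves, which an investigator can arrange by randomising them. Our estimator has the augmented form of the doubly robust estimator in \cite{Liu}, but it uses no outcome regression, and we claim no protection when $\lambda$ lies outside $\HH$.

Several questions remain. For $\gamma<2\beta+1/2$ our bounds need not match. The tuning uses $K$, $\beta$, $\gamma$ and $\sigma$, although the choice for $\beta=0$ is always valid and needs no knowledge of $\sigma$. The bands rely on a worst-case constant, and we have not studied their numerical performance. A Gaussian process limit above the root-$n$ threshold would give sharper bands, and we have not established one.

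\begin{thebibliography}{99}\small
\bibitem{AHO} A. Aue, S. H\"ormann and M. Ofner. Inference for sparsely sampled Gauss--Markov processes under outcome-dependent dropout. arXiv:2609.23617, 2026.
\bibitem{BPRF} A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 68:333--382, 2006.
\bibitem{CY} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. \emph{Ann. Statist.}, 39:2330--2355, 2011.
\bibitem{Cao} H. Cao, M. M. Churpek, D. Zeng and J. P. Fine. Analysis of the proportional hazards model with sparse longitudinal covariates. \emph{J. Amer. Statist. Assoc.}, 110:1187--1196, 2015.
\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. In \emph{Proc. ICML}, 2018.
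\bibitem{DH} X. d'Haultf{\oe}uille. A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics}, 154:1--15, 2010.
\bibitem{Diaz} I. D\'iaz. Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234, 2026.
\bibitem{DK} P. Diggle and M. G. Kenward. Informative drop-out in longitudinal data analysis. \emph{Appl. Statist.}, 43:49--93, 1994.
\bibitem{HW} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.}, 49:3206--3227, 2021.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LMT} W. Li, W. Miao and E. Tchetgen Tchetgen. Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{J. R. Stat. Soc. B}, 85:913--935, 2023.
\bibitem{Liu} X. Liu, K. Ecker, L. Schelin and X. de Luna. Doubly robust estimation with functional outcomes missing at random. arXiv:2411.17224, 2024.
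\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19:1574--1609, 2009.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{RRZ} J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89:846--866, 1994.
\bibitem{Testa} L. Testa, T. Boschi, F. Chiaromonte, E. H. Kennedy and M. Reimherr. Doubly-robust functional average treatment effect estimation. arXiv:2501.06024, 2025.
\bibitem{TD} A. A. Tsiatis and M. Davidian. A semiparametric estimator for the proportional hazards model with longitudinal covariates measured with error. \emph{Biometrika}, 88:447--458, 2001.
\bibitem{WT} M. S. Wulfsohn and A. A. Tsiatis. A joint model for survival and longitudinal data measured with error. \emph{Biometrics}, 53:330--339, 1997.
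\bibitem{ZJS} M. Zhang, M. M. Joffe and D. S. Small. Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.}, 39:131--173, 2011.
\bibitem{ZW} X. Zhang and J.-L. Wang. From sparse to dense functional data and beyond. \emph{Ann. Statist.}, 44:2281--2321, 2016.
\end{thebibliography}

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\section{Proofs for the upper bound}

Given $(\xi,D)$, the set $\Pi$ of potential records is a marked Poisson process. Let $N$ be its number of points, and let $\E_*$ denote expectation given $(\xi,D)$. The multivariate Mecke equation \cite[Chapter 4]{LP} states that, for nonnegative or integrable $H$,
\[
 \E_*\sum_{j_1,\dots,j_l\ \mathrm{distinct}}
 H\big(S_{j_1},\dots,S_{j_l};\Pi\setminus\{S_{j_1},\dots,S_{j_l}\}\big)
 =\nu^l\int_{[0,1]^l}\E_*H\big(S(t_1),\dots,S(t_l);\Pi\big)\,dt .
\]
On the right, the generic records are conditionally independent of each other and of $\Pi$. For a bounded function $u$ of either sign, which may depend on $(\xi,D)$, conditioning on $N$ gives
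\begin{align}
 \E_*\Big\{\frac1\nu\sum_ju(S_j)\Big\}^2&=\Big(\int_0^1\bar u\Big)^2+\frac1\nu\int_0^1\overline{u^2},\label{eq:P1}\\
 \E_*\prod_{T_j<t}\Big(1+\frac{u(S_j)}\nu\Big)&=\exp\int_0^t\bar u .\label{eq:P2}
\end{align}
We write $Z(t)=1\{D>t\}$. Note that $0\le p\le K$, $e^{-\Lambda}\ge e^{-K}$ and $0\le\omega\le C$. Since $\nu\ge1$, each moment of $N/\nu$ is bounded uniformly in $\nu$.

\subsection{Proof of Lemma \ref{lem:moments}}

Let $\hat G(t)=\ip g{\Phi(t)}$, so that $\E_*\hat G(t)=G(t)$. The Mecke equation for pairs gives, for $f\in\HH$,
\[
 \E\ip g{\bA f}=\E\int_0^\tau\omega ZG\bar f .
\]
Since $D$ has conditional density $p(t)=\bar\lambda(t)\E\{Z(t)\mid\xi\}$,
\[
 \E\ip g\bb=\E\int_0^\tau\omega Gp=\E\int_0^\tau\omega ZG\bar\lambda=\E\ip g{\bA\lambda}.
\]
Thus $\E(\bb-\bA\lambda)=0$. Now take $f=g$ and insert the definition of $\omega$. Because $G$ is absolutely continuous with derivative $\bar g$ and $G(0)=0$,
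\[
 \int_0^\tau\omega ZG\bar g
 =\int_0^\tau(1+|a(t)|)\Big(\int_0^{t\wedge D}G\bar g\Big)dt
 =\frac12\int_0^\tau(1+|a(t)|)\,G(t\wedge D)^2dt .
\]
Also, $\E G(t\wedge D)^2\ge\E\{Z(t)G(t)^2\}\ge e^{-K}\E G(t)^2$. This proves \eqref{eq:posA}. The additional term in $\E\ip g{\bB g}$ is $\varepsilon\E\int_0^\tau Z\,\overline{g^2}\ge\varepsilon e^{-K}\nrec g^2$, which proves \eqref{eq:posB}.

For \eqref{eq:bias}, only the local terms contribute:
\[
 \E\ip g{\bd-\bB\lambda}=\varepsilon\int_0^\tau\E\big[g(S(t))\{b_1(t)+b_2(t)\}\big]\,dt,
\]
where
\[
 b_1(t)=\int_0^1L(u)p(t+\delta u)\,du-p(t),\qquad
 b_2(t)=e^{-\Lambda(t)}\{\bar\lambda(t)-\lambda(S(t))\}.
\]
If $\beta>0$, Taylor's formula in $L^2(\Pr)$ and (A2) give $\E b_1(t)^2\le C\delta^{2\beta}$. If $\beta=0$, the same bound follows from $p\le K$. The Lipschitz condition gives $\E b_2(t)^2\le K^2\sigma^2$. By the Cauchy--Schwarz inequality and \eqref{eq:tuning}, the left side of \eqref{eq:bias} is at most $C\varepsilon^2r^2\nrec g^2\le C\varepsilon r^2Q(g)$.

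It remains to prove \eqref{eq:var}. By \eqref{eq:P1},
\begin{equation}\label{eq:Ghat}
 \int_0^\tau\E\hat G(t)^2dt\le\ncum g^2+\nu^{-1}\nrec g^2 .
\end{equation}
Given $\xi$, the process $\hat G$ is left-continuous and adapted to the records. The isometry for compensated Poisson integrals therefore gives
\begin{equation}\label{eq:iso}
 \E\Big\{\frac1\nu\sum_{T_j<\tau}|\hat G(T_j)|\Big\}^2
 \le2\,\E\Big(\int_0^\tau|\hat G|\Big)^2+\frac2\nu\int_0^\tau\E\hat G^2
 \le4\int_0^\tau\E\hat G^2 .
\end{equation}
Since $\|\varphi_j\|\le1$, this bounds $\E\|\bA^*g\|^2$ up to a constant. Given $\xi$ and $\Pi$, the density of $D$ on $[0,1]$ is at most $K$. Hence $\E\ip g\bb^2\le C\int_0^\tau\E\hat G^2$ as well.

For the local part of $\bB^*g$, \eqref{eq:P1} gives $\E\{\nu^{-1}\sum_j'|g(S_j)|\}^2\le2\nrec g^2$. For the local part of $\bd$, \eqref{eq:P1} and the Cauchy--Schwarz inequality give
\[
 \E_*\Big\{\frac1\nu\sideset{}{'}\sum_jL_\delta(D-T_j)g(S_j)\Big\}^2
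 \le\int_0^\tau\Big\{\|L\|_1|L_\delta(D-t)|+\frac{L_\delta(D-t)^2}{\nu}\Big\}\overline{g^2}(t)\,dt .
\]
Integrating first over $D$ bounds the expectation of the right side by $C\{1+(\nu\delta)^{-1}\}\nrec g^2$. Both local parts enter \eqref{eq:var} with the factor $\varepsilon^2=2\delta$. The left side of \eqref{eq:var} is therefore at most
\[
 C\{\ncum g^2+(\varepsilon^2+\nu^{-1})\nrec g^2\}\le C\kappa Q(g). \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:weights}}

Put $F(t)=\int_0^t(\bar\lambda-\bar\ell)$, so that $|F|\le2K$. The Mecke equation, \eqref{eq:P2} and \eqref{eq:hazard} give
\[
 \E U(\ell)=\int a(t)\,\E\{\Y(t)e^{-F(t)}\}\,dt,\qquad
 \E\ip{\bc(\ell)}g=\int a(t)\,\E\{\Y(t)e^{-F(t)}G(t)\}\,dt .
\]
The first claim follows on taking $g=\lambda-\ell$, because $|e^{-F}(1+F)-1|\le CF^2$. The second follows from the Cauchy--Schwarz inequality.

For the third, let $q=(1+1/\nu)^2(1+K/\nu)^2$. Since $|Y_j|\le2$ and $1+N/\nu\le(1+1/\nu)^N$,
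\[
 |U(\ell)|+\|\bc(\ell)\|\le2q^{N/2}\,\nu^{-1}\sum_j|a(T_j)| .
\]
Multiplying the law of the visit times by $q^Ne^{-\nu(q-1)}$ gives a Poisson process of rate $q\nu$. The second moment of the right side is thus
\[
 4e^{\nu(q-1)}\big(q^2\|a\|_1^2+q\|a\|_2^2/\nu\big).
\]
This is at most $Cv$, because $q$ and $\nu(q-1)$ are bounded for $\nu\ge1$. \qed

\subsection{Proof of \eqref{eq:upper}}\label{app:thm}

\emph{Step 1: the initial fit.}
Let $f=\lambda-\hat\lambda$ and $A=\E\bA$. The seminorms of $f$ are computed with $\hat\lambda$ held fixed. We have $\|f\|\le2K$, and $\lambda$ is feasible in the definition of $\hat\lambda$. Hence
\[
 \|Af\|\le\|\hat\bA f\|+2K\|\hat\bA-A\|_{\mathrm{HS}}
 \le2\|\hat\bA\lambda-\hat\bb\|+2K\|\hat\bA-A\|_{\mathrm{HS}},
\]
where HS denotes the Hilbert--Schmidt norm. Both terms on the right are norms of centred averages in a Hilbert space. Since $\|\bA\|_{\mathrm{HS}}\le C(N/\nu)^2$ and $\|\bb\|\le CN/\nu$, we get $\E\|Af\|^2\le C/n$. By \eqref{eq:posA}, $c_0\ncum f^2\le\ip f{Af}\le2K\|Af\|$. Therefore
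\begin{equation}\label{eq:pilot}
 \E\ncum f^4\le C/n .
\end{equation}

\emph{Step 2: the recursion.}
Let $\E_i$ denote expectation given $\hat\lambda$ and individuals $1,\dots,i-1$. These determine $g_i$ and are independent of individual $i$. Expand the square in \eqref{eq:rec}, and apply \eqref{eq:posB}, \eqref{eq:var} and Lemma \ref{lem:weights}. For a constant $C_1$ that does not depend on $\eta_0$,
\[
 \E_i\|g_{i+1}\|^2-\|g_i\|^2
 \le2\eta\{C_1Q(g_i)^{1/2}-c_0Q(g_i)\}+2C_1\eta^2\{v+\kappa Q(g_i)\}.
\]
Choose $\eta_0=c_0/(2C_1)$, so that $2C_1\eta^2\kappa=c_0\eta$. Since $2C_1Q^{1/2}\le c_0Q/2+2C_1^2/c_0$, the right side is at most
\[
 -\tfrac12c_0\eta\,Q(g_i)+C\eta(1+v/\kappa).
\]
By induction, all second moments are finite. Summing over $i$ gives
\begin{equation}\label{eq:energy}
 \frac{\E\|g_{m+1}\|^2}{m\eta}+\frac1m\sum_{i=1}^m\E Q(g_i)\le C\Big(1+\frac v\kappa\Big).
\end{equation}

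\emph{Step 3: the error.}
Put $\Xi_i=\ip{g_i}{\bd_i-\bB_i\lambda}$. Then $\ip{g_i}{\bd_i-\bB_i\hat\lambda}=\Xi_i+\ip{\bB_i^*g_i}f$. Summing \eqref{eq:rec} gives $\sum_i\bB_i^*g_i=\sum_i\bc_i(\hat\lambda)-g_{m+1}/\eta$. We thus have the exact decomposition
\begin{align*}
 \hat\theta_a-\theta_a
 ={}&\frac1m\sum_i\big\{U_i(\hat\lambda)+\ip{\bc_i(\hat\lambda)}f-\theta_a\big\}
 -\frac{\ip{g_{m+1}}f}{m\eta}\\
 &+\frac1m\sum_i(\Xi_i-\E_i\Xi_i)+\frac1m\sum_i\E_i\Xi_i .
\end{align*}
We bound the second moments of the four terms in turn.

Given $\hat\lambda$, the first term is an average of independent, identically distributed variables. Lemma \ref{lem:weights} and \eqref{eq:pilot} bound its second moment by $Cv/m+C\E\ncum f^4\le Cv/n$.

By \eqref{eq:energy} and $\|f\|\le2K$, the second term contributes at most $C(1+v/\kappa)/(m\eta)\le C(\kappa+v)/n$.

The third term is an average of martingale differences, and $\E_i\Xi_i^2\le C\kappa Q(g_i)$ by \eqref{eq:var}. By \eqref{eq:energy}, it contributes at most $C(\kappa+v)/n$.

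For the fourth term, Jensen's inequality, \eqref{eq:bias}, \eqref{eq:energy} and \eqref{eq:tuning} give the bound $C\varepsilon r^2(1+v/\kappa)\le C(\kappa+v)/n$.

Since $\kappa=nR_n\ge1$ and $v=1+\|a\|_2^2/\nu$, this proves \eqref{eq:upper}. \qed

\subsection{Proof of Corollary \ref{cor:noD}}\label{app:cor}

For $\beta=0$ we have $L=0$ and $r=1$. Beyond the attended visits, the estimator then uses $D$ only through $\bb$. Replace $\bb$ by
\[
 \tilde\bb=\frac1\nu\sideset{}{'}\sum_j\omega(T_j)\varphi_j
 -\frac1\nu\sideset{}{'}\sum_j(1+|a(T_j)|)\Phi(T_j).
\]
Integration by parts gives
\[
 \int_0^{D\wedge\tau}\omega\bar g=\omega(D\wedge\tau)G(D\wedge\tau)+\int_0^{D\wedge\tau}(1+|a|)G .
\]
With the Mecke equation, this shows that $\E\tilde\bb=\E\bb$. It also shows that the left side has second moment at most $C\ncum g^2$. Apply \eqref{eq:P1} to the first sum in $\ip g{\tilde\bb}$, and \eqref{eq:Ghat} and \eqref{eq:iso} to the second. We obtain $\E\ip g{\tilde\bb}^2\le C(\ncum g^2+\nrec g^2/\nu)$. Finally, $\E\|\tilde\bb\|^2\le C$. These are the only properties of $\bb$ used above, so \eqref{eq:upper} still holds. \qed

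\section{Proof of the lower bound lemma}

We prove Lemma \ref{lem:pair}. Let $n'=\Gamma n$, with $\Gamma\ge1$ chosen at the end. For each term of $R_{n'}$, we construct a pair whose $\Delta^2$ is at least a constant times that term, and whose laws for one observed individual satisfy
\begin{equation}\label{eq:chi}
 \chi^2(P_1,P_0)\le C/n'.
\end{equation}
The constants do not depend on $\Gamma$, and the covariates are constant throughout.

For the term $1/n'$, take $\Y=V\psi$ with $V\in\{-1,1\}$, no errors, and $\lambda=1$. Let $V$ have mean $0$ under $P_0$ and $(n')^{-1/2}$ under $P_1$. Then $\Delta^2=1/n'$, and \eqref{eq:chi} holds even if $V$ is revealed.

\emph{Step 1: two constructions for the remaining term.}
Let $\phi:\mathbb R\to[0,1/8]$ be infinitely differentiable, positive on $(0,1)$ and zero elsewhere. Under $P_0$, let $V$ and $W$ be uniform random signs, with $W$ independent of everything else, and put
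\[
 \Y(t)=W\{\tfrac12+w(t)\}+V\psi(t).
\]
The process $w$ vanishes outside $[0,1/3]$. It has an amplitude $r_0\le1$ and a strength of association $\rho\le1$ with $V$, chosen in one of two ways.
\begin{itemize}
\item[(I)] If $\sigma\le(n'\nu)^{-\beta/(2\beta+1)}$, let $M=\lceil(n'\nu)^{1/(2\beta+1)}\rceil$, $r_0=M^{-\beta}$ and $\rho=M^{-1/4}$. Given $V$, let $V_1,\dots,V_M$ be independent signs with mean $\rho V$. Put
\[
 w(t)=r_0\sum_{l=1}^MV_l\,\phi(3Mt-l+1),
\]
and let the errors be zero. We call the $M$ intervals of length $1/(3M)$ that carry these bumps the bins.
\item[(II)] Otherwise, let $r_0=\sigma$, $\rho^2=1/(\sigma\sqrt{n'\nu})\le1$ and $w(t)=r_0\rho V\phi(3t)$. Let $e_j/\sigma$ have the density $8\cos^2(4\pi x)$ on $[-1/8,1/8]$.
\end{itemize}
In both cases,
\begin{equation}\label{eq:sizes}
 \nu r_0^2\rho^4\le\frac1{n'},\qquad r_0^2\rho^2\ge c\Big(R_{n'}-\frac1{n'}\Big).
\end{equation}

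Let $\zeta:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Let $f_0$ be smooth, with $f_0(y)=|y|-1/2$ for $1/4\le|y|\le3/4$. Under $P_0$ take $\lambda=1$, and under $P_1$ take $\lambda=1+\zeta(t)f_0(y)$. For $t\le2/3$ and an error $e$, we have $f_0(\Y(t)+e)=w(t)+We$. The hazard under $P_1$ is therefore $1+w(t)$.

Put $I_t=\int_t^1w$ and $z=\E_0e^{I_0}$. Since $\E_0I_0=0$, we have $z\ge1$. Under $P_1$, let the latent variables have density $e^{I_0}/z$ with respect to their law under $P_0$. The law of the errors is unchanged.

Under both laws $W$ is uniform and independent of $(V,w)$. The mean functions are thus $0$ and $\Delta\psi$, with $\Delta=\E_1V$. In case (I), the $l$th derivative of $w$ is bounded by a constant times $M^{l-\beta}$. In case (II), it is bounded by a constant. For $\beta>0$, it follows that $w$, $\Y$ and $p$ lie in fixed H\"older balls of order $\beta$. Both laws belong to $\PP$ by (B).

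\emph{Step 2: the likelihood ratio.}
Reveal $W$, which can only increase the divergence. Let $\mathcal G_t$ be generated by $W$ and the potential records before time $t$. When $D=t\le1$, the likelihood ratio of the complete data is
\[
 z^{-1}e^{I_0}\{1+w(t)\}e^{-\int_0^tw}=z^{-1}e^{I_t}\{1+w(t)\}.
\]
It equals $1/z$ whenever $D>1/3$, including when $D>1$. Under $P_0$, the time $D$ is independent of all other variables. The observed likelihood ratio is therefore $\mathcal L(D)/z$, where
\[
 \mathcal L(t)=\E_0\big[e^{I_t}\{1+w(t)\}\mid\mathcal G_t\big]\quad(t\le1/3),
 \qquad \mathcal L(t)=1\quad(t>1/3).
\]
Since $z\ge1$,
\begin{equation}\label{eq:chiL}
 \chi^2(P_1,P_0)=z^{-2}\,\mathrm{Var}_0\,\mathcal L(D)\le\sup_{t\le1/3}\E_0\{\mathcal L(t)-1\}^2 .
\end{equation}

\emph{Step 3: earlier records say little about $V$.}
Fix $t\le1/3$, and condition on $W$ and the visit times. The records before $t$ amount to at most $N$ variables that are independent given $V$. These are the signs of the visited bins in case (I), and the noisy measurements in case (II).

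For each such variable, the squared Hellinger distance between its laws given $V=1$ and $V=-1$ is at most $C\rho^2$. In case (I), it equals $2\{1-(1-\rho^2)^{1/2}\}$. In case (II), the bound holds because the square root of the density of $e_j/\sigma$ is Lipschitz with bounded support, and the two shifts differ by at most $\rho/4$.

Let $p_+$ and $p_-$ be the joint densities given $V=1$ and $V=-1$. The conditional second moment of the posterior mean of $V$ is
\[
 \frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CN\rho^2,
\]
because the squared Hellinger distance is subadditive over products. Hence
\begin{equation}\label{eq:post}
 \E_0\{\E_0(V\mid\mathcal G_t)\}^2\le C\nu\rho^2 .
\end{equation}

\emph{Step 4: the divergence.}
In case (I), let $t$ lie in bin $l$, and let $\Omega_t$ be the event that this bin is visited before $t$. Then $P_0(\Omega_t)\le\nu/M=\nu\rho^4$. Write $w(t)=w_tV_l$ and $I_t=\iota_tV_l+\iota\sum_{l'>l}V_{l'}$, where
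\[
 0\le w_t\le r_0,\qquad 0\le\iota_t\le\iota=\frac{r_0}{3M}\int\phi .
\]
Outside $\Omega_t$, the signs $V_l,\dots,V_M$ are independent with mean $\rho V$, given $V$ and $\mathcal G_t$. Hence, outside $\Omega_t$,
\begin{equation}\label{eq:Psi}
 \E_0\big[e^{I_t}\{1+w(t)\}\mid V,\mathcal G_t\big]=\Psi_t(\rho V),
\end{equation}
where
\[
 \Psi_t(x)=\{\cosh\iota_t+w_t\sinh\iota_t+x(\sinh\iota_t+w_t\cosh\iota_t)\}
 (\cosh\iota+x\sinh\iota)^{M-l}.
\]
In case (II), let $\Omega_t$ be empty. Then \eqref{eq:Psi} holds with
\[
 \Psi_t(x)=\{1+xr_0\phi(3t)\}\exp\Big\{xr_0\int_t^{1/3}\phi(3u)\,du\Big\}.
\]
In both cases, using $M\iota\le r_0$ in the first, we have for $|x|\le1$
\[
 |\Psi_t(0)-1|\le Cr_0^2\rho^4,\qquad|\Psi_t'(x)|\le Cr_0,\qquad|\Psi_t''(x)|\le Cr_0^2 .
\]
Taylor's formula at $0$ now gives, outside $\Omega_t$,
\[
 |\mathcal L(t)-1|\le Cr_0\rho\,|\E_0(V\mid\mathcal G_t)|+Cr_0^2\rho^2 .
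\]
On $\Omega_t$ we use $|\mathcal L(t)-1|\le Cr_0$, which follows from $|w|\le r_0$. By \eqref{eq:post}, $r_0\le1\le\nu$ and \eqref{eq:sizes},
\[
 \E_0\{\mathcal L(t)-1\}^2\le C(\nu r_0^2\rho^4+r_0^4\rho^4)\le C/n' .
\]
Together with \eqref{eq:chiL}, this proves \eqref{eq:chi}.

\emph{Step 5: the separation.}
Since $w(0)=0$, we have $\E_0(e^{I_0}\mid V)=\Psi_0(\rho V)$, and so
\[
 \Delta=\E_1V=\frac{\Psi_0(\rho)-\Psi_0(-\rho)}{\Psi_0(\rho)+\Psi_0(-\rho)} .
\]
Here $\Psi_0(x)=(\cosh\iota+x\sinh\iota)^M$ in case (I), and $\Psi_0(x)=\exp(\frac13xr_0\int\phi)$ in case (II). In both cases $0<\Psi_0\le C$ and $\Psi_0'\ge cr_0$ on $[-1,1]$. Thus $\Delta\ge cr_0\rho$.

Of this pair and the pair constructed for the term $1/n'$, take the one with the larger $\Delta$. By \eqref{eq:sizes}, it has $\Delta^2\ge cR_{n'}\ge cR_n/\Gamma$. By \eqref{eq:chi} and Pinsker's inequality, the total variation distance between the two laws of the sample is at most $(n\chi^2/2)^{1/2}\le(C/\Gamma)^{1/2}$. A large enough constant $\Gamma$ makes this at most $1/4$. \qed

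\end{document}
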